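# On the Stability of Adversarial Training under Average Smoothness: Tight Rates without Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses are not smooth, and stability bounds for adversarial training pay for this with a term that does not vanish as the sample size $n$ grows. The usual remedies modify the algorithm or take order $n^2$ steps. We show that neither is needed for convex Lipschitz losses that are *smooth on average*: at each fixed parameter, the gradient of a fresh example has expected oscillation $O(r)$ on a ball of radius $r$. For this class, and for constant learning rates below a threshold set by the average smoothness, we determine the worst-case expected generalization gap of unmodified minibatch adversarial training up to absolute constants. The result is dimension-free and covers every batch size and every number of epochs from two on. If the problem constants are of order one and the domain contains a global risk minimizer, then $O(\sqrt n)$ full-batch steps, or $O(1)$ epochs of SGD, give excess risk $O(n^{-1/2})$, as in smooth training. The condition follows from a margin condition on the attack. It also holds for every jointly smooth loss once each example's attack objective receives a single random tilt. Without convexity, the same condition gives $O(1/n)$ stability for full-batch training over a bounded training time.

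## 1 Introduction

On a smooth convex loss, $T$ gradient steps with learning rate $\eta$ have stability $O(\eta T/n)$ (Hardt et al., 2016). Maximizing over an attack destroys smoothness. Xing et al. (2021) showed that adversarial training can then suffer the additional instability $\eta\sqrt T$ of non-smooth optimization (Bassily et al., 2020), even when the clean loss is smooth. To bring this term down to the statistical rate, one needs $T=n^2$ steps.

Xing et al. therefore injected noise into the weights and the data at every iteration, so that the iterates rarely meet a point of non-differentiability. This raises a question. The data are already random, and at a given parameter a *fresh* example is often unlikely to be near a kink of its loss. Is that enough to stabilize the unmodified algorithm?

The difficulty is that training examples are not fresh. Training pushes them onto their kinks, as it does support vectors. Showing that few of them get there is a generalization statement, which in turn seems to require stability. In high dimension, uniform convergence is not available to break this circle.

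We answer the question positively. Our contributions are:

- For convex Lipschitz losses that are smooth on average, with $\eta$ below a constant threshold, $K$ epochs with batch size $b$ (so $T=Kn/b$) have expected generalization gap
$$O\Big(\frac{\eta T}{n}\Big[1+\frac{\eta^2T}{b}+\frac{\eta^3T^2}{n}\Big]\Big).$$
Here the Lipschitz and average smoothness constants are set to one. There is no dependence on the dimension and no logarithmic factor (Theorem 1).
- The full form of this bound, and the stability bound behind it, are attained by an $\mathcal L_2$ adversarial training problem for every $b$ and every $K\ge2$ (Theorem 2).
- If the domain contains a global risk minimizer at distance $O(1)$ from the initialization, then $O(\sqrt n)$ full-batch steps give excess risk $O(n^{-1/2})$ (Corollary 1). General convex Lipschitz losses require $\Omega(n^2)$ steps.
- Average smoothness holds under margin conditions, and for every jointly smooth loss after a one-time random tilt (Section 4). It also yields stability of full-batch training without convexity, for any attack routine whose update satisfies it (Theorem 4).

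## 2 Related Works

**Stability of adversarial training.** Xiao et al. (2022) proved a bound of order $(\epsilon+1/n)\eta T$ for attack strength $\epsilon$, which does not vanish with $n$. Xiao et al. (2024) obtain uniform stability by changing the algorithm, using $O(n^2)$ iterations in the convex case. If the attack problem is strongly concave, the adversarial loss is smooth and the classical theory applies (Sinha et al., 2018). Our assumption allows every example's loss to have kinks.

**Non-smooth convex learning.** The term $\eta\sqrt T$ reflects real overfitting. Gradient descent (GD) can have excess risk $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ (Amir et al., 2021; Livni, 2024), and so can SGD from its second pass on (Vansover-Hager et al., 2025). One-pass SGD has optimal excess risk without any smoothness, so the issue is data reuse.

Positive results need more structure. Lei and Ying (2020) assume that each loss has a Hölder continuous gradient. Amir et al. (2022) show that GD attains the rate $\tilde O(n^{-1/2})$ in $n$ steps for generalized linear losses, using uniform convergence around the population trajectory. This is the closest positive result. We need no linear structure, and we prove stability as well as generalization. Chen et al. (2026) give dimension-dependent guarantees for subgradient methods on non-smooth sample averages.

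**Origins of the tools.** Up to a slack term, our assumption is the oscillation condition that Huber (1967) used for non-smooth M-estimators in fixed dimension. Foster et al. (2018) use a margin condition to obtain uniform convergence of non-smooth gradients. Our reference trajectory is built from the double envelope of Lasry and Lions (1986), and our resampling arguments extend those of Bousquet and Elisseeff (2002). That a random linear tilt stabilizes a non-concave maximization is known from online learning (Agarwal et al., 2019; Suggala and Netrapalli, 2020). Our lower bound borrows orthogonal steps from Bassily et al. (2020), and the encoding of the sample in the iterate from Amir et al. (2021) and Livni (2024).

## 3 Stability under average smoothness

Section 3.1 fixes the setting, Section 3.2 gives the matching bounds, and Section 3.3 treats inexact attacks. Proofs are in the Appendix.

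### 3.1 Notations

**Adversarial training.** For $z=(x,y)$ and a compact attack set $\mathcal A\subset\mathbb R^{d_x}$, let
$$f(\theta;z)=\max_{\delta\in\mathcal A}\,l(\theta;x+\delta,y),\qquad \theta\in\mathbb R^d .$$
Let $g(\theta;z)$ be $\nabla_\theta l$ at a maximizer, with ties broken by any fixed rule. Given an i.i.d. sample $S=(z_1,\dots,z_n)$, write $R(\theta)=\mathbb Ef(\theta;z)$ and $R_S(\theta)=\frac1n\sum_i f(\theta;z_i)$.

Fix a closed convex set $\Theta$ with projection $\Pi$, a point $\theta_0\in\Theta$, and batches $B_0,\dots,B_{T-1}\subset[n]$ of size $b$. The algorithm is
$$\theta_{t+1}=\Pi\big(\theta_t-\eta G_t(\theta_t)\big),\qquad G_t(\theta)=\frac1b\sum_{i\in B_t}g(\theta;z_i).$$
Batches drawn independently of the data are covered by conditioning on them.

Let $m$ be the largest number of batches containing one index, and set
$$\gamma=L\eta m/b ,$$
where $L$ is the Lipschitz constant below. Then $\gamma\ge L\eta T/n$ and $\gamma\ge L\eta/b$. An *epoch* is a block of consecutive batches that partition $[n]$. A run of $K$ epochs has $m=K$, $T=Kn/b$ and $\gamma=L\eta T/n$. GD is the case $b=n$.

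We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $d_H(S,S')$ for the number of positions in which two samples differ. The symbols $C,c$ denote positive absolute constants. All maps and suprema are assumed measurable.

**Assumption 1.** *For every $z$, $f(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $g(\theta;z)\in\partial f(\theta;z)$.*

This holds if $l$ is convex and $L$-Lipschitz in $\theta$.

**Average smoothness.** Define the oscillation
$$\omega(\theta,r;z)=\operatorname{diam}\{g(\theta';z):\|\theta'-\theta\|\le r\}.$$

**Assumption 2.** *For some $\beta>0$, all $\theta\in\Theta$ and all $r\ge0$,*
$$\mathbb E_z\,\omega(\theta,r;z)\le\beta r+L/n .$$

The assumption concerns only a fresh example at a fixed parameter. The slack $L/n$ weakens it, allowing a fraction of order $1/n$ of the population to be arbitrarily non-smooth.

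### 3.2 Upper and lower bound

The rates are expressed through
$$q=\min\Big\{1,\ \frac{\beta\gamma}{L}+\frac1n\Big\},\qquad \rho=L\eta\sqrt{T\Big(q^2+\frac qb\Big)} .$$
Informally, $q$ is the fraction of examples that training can bring to a kink, and $\rho$ is the displacement these examples can cause. The worst-case term $L\eta\sqrt T$ corresponds to $q=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta\le1/(200\beta)$. Let $\hat\theta$ be any fixed convex combination of $\theta_0,\dots,\theta_T$.*

*(a) There is a function $\varrho(S)$ with $\mathbb E\varrho(S)^2\le C\rho^2$ such that, for all datasets $S,S'$,*
$$\|\hat\theta(S)-\hat\theta(S')\|\le2\gamma\,d_H(S,S')+\varrho(S).$$

*(b) The generalization gap satisfies*
$$\mathbb E\big[R(\hat\theta)-R_S(\hat\theta)\big]\le C\big(L\gamma+\min\{\beta\rho^2,L\rho\}\big).$$

The first term in (a) is the bound for smooth losses. The dataset $S'$ may be chosen adversarially after $S$ is seen. For a run of $K$ epochs, substituting for $\rho$ gives
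$$L\gamma+\beta\rho^2\le C\,\frac{L^2\eta T}{n}\Big(1+\frac{\beta^2\eta^2T}{b}+\frac{\beta^3\eta^3T^2}{n}\Big).\tag{1}$$

The proof does not compare two runs directly. It compares each run with a *reference trajectory*, which takes gradient steps on a smooth envelope of the batch loss. The distance from the reference grows only through the non-smoothness at the reference point, wherever the actual iterate may be. Stability of the reference up to time $t$ shows that training examples look almost fresh at its $t$-th point. This in turn extends its stability to time $t+1$.

**Theorem 2.** *Fix $L,\beta,\eta,\epsilon>0$, a sample size $n$, and any batches forming $K\ge2$ epochs. In sufficiently high dimension there is an $\mathcal L_2$ adversarial training problem of strength $\epsilon$, with $\Theta$ a ball and a particular rule for breaking ties between exact attacks, such that $l$ is convex and $\beta$-smooth in $\theta$, Assumptions 1 and 2 hold, and*
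$$\mathbb E\sup_{S':\,d_H(S,S')=1}\|\theta_T(S)-\theta_T(S')\|\ge c(\gamma+\rho),$$
$$\mathbb E\big[R(\theta_T)-R_S(\theta_T)\big]\ge c\big(L\gamma+\min\{\beta\rho^2,L\rho\}\big),$$
$$\mathbb ER(\theta_T)-R(\theta_0)\ge c\min\{\beta\rho^2,L\rho\}.$$

Thus both parts of Theorem 1 are tight. By the last inequality, the extra term is a true increase of the test loss.

For example, take $L=\beta=b=1$ and $\eta=n^{-1/2}$ with $n$ large. The worst-case gap after $K$ epochs is then of order $K^2/\sqrt n$ for $2\le K\le n^{1/4}$. It reaches a constant after about $n^{1/4}$ epochs. The corresponding number is $2$ for general convex Lipschitz losses and about $\sqrt n$ for smooth ones.

**Remark 1.** Smoothness of the population risk cannot replace Assumption 2. A variant of the same construction has $R$ equal to a $\beta$-smooth function plus a function with arbitrarily small Lipschitz constant. Its gap is nevertheless at least $c\min\{\beta L^2\eta^2T,\ L^2\eta\sqrt T\}$.

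The reference trajectory also controls the optimization error.

**Theorem 3.** *Under the conditions of Theorem 1, suppose that some $\theta^*\in\Theta$ minimizes $R$ over $\mathbb R^d$, and that $\|\theta_0-\theta^*\|\le D$. Then $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$ satisfies*
$$\mathbb ER(\bar\theta)-R(\theta^*)\le\frac{D^2}{\eta T}+C\big(L\gamma+\beta\rho^2\big).$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\theta^*$ and $D>0$ be as in Theorem 3, and put $\chi=\max\{1,\beta D/L\}$. Run $K\ge\chi^2$ epochs, with any batch size for which $T\ge200\chi^3\sqrt n$, and take $\eta=D\sqrt n/(LT)$. Then the expected generalization gap and the expected excess risk of $\bar\theta$ are both at most $CLD/\sqrt n$.*

This is the minimax rate for convex Lipschitz learning. When $\chi=O(1)$, it is reached by $O(\sqrt n)$ steps of GD, by $O(n)$ steps of SGD, and with every batch size in between.

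**Remark 2.** If $\theta^*$ minimizes $R$ only over $\Theta$, Theorem 1(b) still applies. For GD it combines with the standard optimization bound $D^2/(2\eta T)+\eta L^2/2$ to give the same rate in $O(n)$ steps when $\chi=O(1)$.

### 3.3 Inexact attacks

**Corollary 2.** *Under the conditions of Theorem 1, suppose that $l$ is convex and $L$-Lipschitz in $\theta$, and that training uses attacks whose value is within $\Delta$ of the maximum. Then Theorem 1(a) holds with $\mathbb E\varrho^2\le C(\rho^2+\eta T\Delta)$, and the expected gap is at most $C\big(L\gamma+\beta\rho^2+(1+\beta\eta T)\Delta\big)$.*

Assumption 2 is needed only for the exact attack. The computed attack may be far from every maximizer, whereas Corollary 1 of Xing et al. (2021) measures attack error by distance.

## 4 Sources of average smoothness

### 4.1 Randomness already in the data

**Proposition 1.** *Assumption 2 holds in the following cases.*

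*(a) The set $\mathcal A$ is finite, and $l$ is $L$-Lipschitz and $H$-smooth in $\theta$. For every $\theta\in\Theta$ and $s\ge0$, the best and second-best attack values differ by at most $s$ with probability at most $\mu s$. Then $\beta=2H+4L^2\mu$ works, whatever the size of $\mathcal A$.*

*(b) The loss is $l=\ell(\theta^\top x-y)$, where $\ell$ is even and convex, $|\ell'|\le1$, and $\ell'$ is $1$-Lipschitz. The attack set is the $\mathcal L_2$ ball of radius $\epsilon\le1$, and $\|x\|\le1$. Given $x$, the label has a density bounded by $\mu$. Finally, $\|\theta\|\ge r_0>0$ on $\Theta$. Then $\beta=8+8\mu+4\epsilon/r_0$ works.*

Xing et al. identify two kinds of kinks in adversarial linear regression: those at zero residual and the one at $\theta=0$. Part (b) shows that label noise takes care of the first kind. The second is shared by all examples, and Assumption 2 excludes it. The next construction handles both kinds.

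### 4.2 Injecting noise once

Attach to each example a vector $\xi\sim N(0,\sigma^2I_{d_x})$, drawn once and never refreshed, and use the loss
$$f(\theta;z,\xi)=\max_{\delta\in\mathcal A}\big\{l(\theta;x+\delta,y)+\langle\xi,\delta\rangle\big\}.$$
We regard $\xi$ as part of the example. Let $\mathrm{gw}(\mathcal A)=\mathbb E\max_{\delta\in\mathcal A}\langle Z,\delta\rangle$, with $Z\sim N(0,I_{d_x})$, be the Gaussian width.

**Proposition 2.** *Let $\nabla_\theta l$ be $H$-Lipschitz in $\theta$ and $\kappa$-Lipschitz in $\delta\in\mathcal A$. For every data distribution, the tilted loss satisfies Assumption 2 on all of $\mathbb R^d$ with*
$$\beta=2H+13\kappa^2\,\mathrm{gw}(\mathcal A)/\sigma .$$
*The tilt changes $R(\theta)$ by at most $\sigma\,\mathrm{gw}(\mathcal A)$ at every $\theta$.*

The loss need not be concave in the attack, and $\beta$ does not depend on the number of parameters. The width is at most $\epsilon\sqrt{d_x}$ for an $\mathcal L_2$ attack and at most $\epsilon d_x$ for an $\mathcal L_\infty$ attack.

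This is a smoothed analysis. Take any convex Lipschitz instance of this form and perturb it once, with $\sigma$ fixed. The perturbed instance obeys Theorem 1, although its empirical risk is in general still non-smooth.

## 5 Beyond convexity

Here $g(\theta;z)$ is an arbitrary update direction. It may be discontinuous, and it may come from a heuristic attack such as FGM or PGD.

**Theorem 4.** *Suppose that $\|g\|\le L$ and that Assumption 2 holds. Full-batch training with any learning rates $\eta_t\ge0$ satisfies*
$$\mathbb E\sup_{z'}\|\theta_T(S)-\theta_T(S^{i\to z'})\|\le\frac{L}{\beta n}\exp\Big(72\beta\sum_{t<T}\eta_t\Big)$$
*for every $i$, where $S^{i\to z'}$ is $S$ with $z_i$ replaced by $z'$.*

For $\eta_t\le a/(t+1)$, the bound is $L(eT)^{72a\beta}/(\beta n)$, which has the same form as for smooth losses. The GD bound in Theorem 5 of Xing et al. (2021) has no factor $1/n$.

Proposition 2 does not use convexity, so Theorem 4 covers tilted exact attacks on smooth networks with bounded gradients and Lipschitz derivatives. We do not verify Assumption 2 for ReLU networks or heuristic attacks, where $\beta$ may grow with the width and the input dimension.

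## 6 Conclusion

For convex Lipschitz losses, smoothness on fresh data, in the sense of Assumption 2, is enough for unmodified adversarial training to reach the statistical rate of smooth training in the same order of steps. Non-smoothness still has a cost in longer runs, and Theorems 1 and 2 determine that cost up to constants.

Two questions remain. One is how to treat kinks shared by all examples without a tilt. The other is whether Assumption 2 holds with a moderate $\beta$ along the trajectories of deep networks.

## A Proofs of the upper bounds

Write $F_t=\frac1b\sum_{i\in B_t}f(\cdot;z_i)$ and $\bar g(\theta)=\mathbb Eg(\theta;z)$. Assumption 2 gives
$$\|\bar g(\theta')-\bar g(\theta'')\|\le\beta r+L/n\quad\text{whenever }\theta\in\Theta\text{ and }\|\theta'-\theta\|,\|\theta''-\theta\|\le r.\tag{2}$$

We also use the following fact, which follows by induction. For nonnegative sequences with $x_0=0$,
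$$x_{t+1}\le\sqrt{(x_t+a_t)^2+c_t}+a_t'\ \text{ for all }t\quad\Longrightarrow\quad x_t\le\sum_{s<t}(a_s+a_s')+\Big(\sum_{s<t}c_s\Big)^{1/2}.\tag{3}$$

### A.1 The envelope step

For a convex Lipschitz function $F$ on $\mathbb R^d$, define
$$\Phi(w)=\max_u\Big\{F(u)-\frac{\|u-w\|^2}{2\eta}\Big\},\qquad E_F(\psi)=\arg\min_w\Big\{\Phi(w)+\frac{\|w-\psi\|^2}{2\eta}\Big\}.$$
Writing $u=w+u'$ shows that $\Phi$ is convex, so $E_F$ is well defined. It is a gradient step on the Lasry–Lions envelope of $F$.

**Lemma 1.** *Let $G$ be a subgradient selection of $F$, and suppose that*
$$\eta\|G(u)-G(\psi)\|\le\zeta+\tfrac12\|u-\psi\|\quad\text{for all }u.\tag{4}$$
*Put $w=E_F(\psi)$ and $v=(\psi-w)/\eta$.*

*(i) If $F(u)\ge F(\theta)+\langle g,u-\theta\rangle-\Delta$ for all $u$, then*
$$\|\theta-\eta g-w\|^2\le\|\theta-\psi\|^2+4\zeta^2+2\eta\Delta .$$

*(ii) We have $\eta\|v-G(\psi)\|\le2\zeta$, and $F(\psi)-F(\theta)\le\langle v,\psi-\theta\rangle+4\zeta^2/\eta$ for all $\theta$.*

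*(iii) Let $F'$ be convex, with a subgradient selection $G'$ satisfying $\eta\|G-G'\|\le\tau$ everywhere. Then, for all $\psi'$,*
$$\|E_F(\psi)-E_{F'}(\psi')\|^2\le(\|\psi-\psi'\|+3\tau)^2+8\tau\zeta .$$

*Proof.* The function
$$\Psi(w)=\Phi(w)+\frac{\|w\|^2}{2\eta}=\max_u\Big\{F(u)-\frac{\|u\|^2}{2\eta}+\frac{\langle u,w\rangle}{\eta}\Big\}$$
is a maximum of affine functions, and its maximizers are locally bounded. Optimality of $w$ means that $\psi/\eta\in\partial\Psi(w)$. By Danskin's theorem, $\psi$ lies in the convex hull of the maximizers defining $\Phi(w)$. Hence there is a finitely supported random maximizer $U$ with $\mathbb EU=\psi$.

At $U$, the convex function $F$ is touched from above by a paraboloid. Its only subgradient there is therefore $h=G(U)=(U-w)/\eta$. Thus $\mathbb Eh=v$ and $U-\psi=\eta(h-v)$.

Let $s^2=\mathbb E\|U-\psi\|^2$. By (4) and Minkowski's inequality,
$$\big(s^2+\eta^2\|v-G(\psi)\|^2\big)^{1/2}=\eta\big(\mathbb E\|h-G(\psi)\|^2\big)^{1/2}\le\zeta+s/2 .$$
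So $s\le2\zeta$ and $\eta\|v-G(\psi)\|\le2\zeta$. This argument works with any fixed vector in place of $G(\psi)$.

(i) Compare the maximizer $U$ with the point $w+\eta g$:
$$F(U)-\tfrac\eta2\|h\|^2\ge F(w+\eta g)-\tfrac\eta2\|g\|^2\ge F(\theta)+\langle g,w-\theta\rangle+\tfrac\eta2\|g\|^2-\Delta .$$
Convexity also gives $F(\theta)\ge F(U)+\langle h,\theta-w\rangle-\eta\|h\|^2$. Adding these inequalities and completing squares,
$$\|\theta-w-\eta g\|^2\le\|\theta-w-\eta h\|^2+2\eta\Delta=\|\theta-U\|^2+2\eta\Delta .$$
Now use $\mathbb E\|\theta-U\|^2=\|\theta-\psi\|^2+s^2$.

(ii) By convexity and Jensen's inequality,
$$F(\theta)\ge\mathbb E\big[F(U)+\langle h,\theta-U\rangle\big]\ge F(\psi)+\langle v,\theta-\psi\rangle-s^2/\eta .$$

(iii) Define $w',v',U',h',s'$ from $(F',\psi')$. Put $e=w-w'$, $a=\eta(v-v')$ and $r=\|\psi-\psi'\|=\|e+a\|$. Compare $U$ with $U'+e=w+\eta h'$, and compare $U'$ with $U-e=w'+\eta h$. The quadratic terms cancel in the sum, leaving
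$$F(U)+F'(U')\ge F(U'+e)+F'(U-e).$$
The difference $F-F'$ is $(\tau/\eta)$-Lipschitz. Hence the right side is at least
$$F'(U'+e)+F(U-e)-\tfrac\tau\eta\|e-\eta(h-h')\|\ \ge\ F'(U')+F(U)+\langle h'-h,e\rangle-\tfrac\tau\eta\|e-\eta(h-h')\| .$$
Taking expectations gives $\langle a,e\rangle\ge-\tau(\|e-a\|+s+s')$. Since $\|e-a\|\le r+2\|a\|$,
$$\|e\|^2=r^2-\|a\|^2-2\langle a,e\rangle\le r^2+4\tau^2+2\tau(r+s+s').$$
Finally, (4) gives $\eta\|G'(u)-G(\psi)\|\le\zeta+\tau+r/2+\|u-\psi'\|/2$ for all $u$. So $s'\le2\zeta+2\tau+r$, and
$$\|e\|^2\le r^2+4\tau r+8\tau^2+8\tau\zeta\le(r+3\tau)^2+8\tau\zeta .\qquad\square$$

### A.2 From fresh examples to training examples

For a map $\psi$ from datasets to $\Theta$ and a set $I\subset[n]$, let
$$\lambda_I(S)=\sup\{\|\psi(S')-\psi(S)\|: S'=S\text{ outside }I\}.$$
Call $\psi$ *$\bar r$-stable* if $\|\lambda_I\|_k\le k\bar r$ for all integers $k\ge1$ and all $I$ with $|I|\le k$. Convex combinations preserve this property. Put
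$$p=2\beta\bar r+L/n .$$

Let $\tilde S$ be $S$ with the examples in $I$ redrawn. It has the law of $S$, it is independent of $(z_i)_{i\in I}$, and $\|\psi(S)-\psi(\tilde S)\|\le\lambda_I(\tilde S)$.

**Lemma 2.** *Assume $\|g\|\le L$ and Assumption 2. Let $\psi$ be $\bar r$-stable, let $B$ be a fixed batch of size $b$, and let $\Lambda\bar r\ge12(p+2L/b)$. Define*
$$W(r)=\frac1b\sum_{i\in B}\omega(\psi(S),r;z_i),\qquad Z=\sup_{r\ge0}\{W(r)-\Lambda r\}.$$
*Then $0\le Z\le2L$, $\ \|Z\|_k\le2k(p+2L/b)$ for all integers $k\ge1$, and $\mathbb EZ^2\le8p(p+L/b)$.*

*Proof.* The first claim holds because $0\le W\le2L$.

Fix an integer $j\ge1$ and a set $I$ with $|I|\le j$. For $i\in I$,
$$\omega(\psi(S),j\bar r;z_i)\le\omega\big(\psi(\tilde S),\,j\bar r+\lambda_I(\tilde S);\,z_i\big).$$
Given $\tilde S$, the right sides are independent. Assumption 2 and stability give
$$\mathbb E\prod_{i\in I}\omega(\psi(S),j\bar r;z_i)\le\mathbb E\big(\beta j\bar r+\beta\lambda_I+L/n\big)^{|I|}\le(jp)^{|I|}.$$

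Let $W_j=W(j\bar r)$, and expand $W_j^j$ over ordered tuples of indices. Bound each repeated factor by $2L$. After $t$ indices have been chosen, the next is either new (at most $b$ choices, weight $jp$) or repeated (at most $t$ choices, weight $2L$). Therefore
$$\mathbb EW_j^j\le P_j:=\prod_{t=0}^{j-1}\Big(jp+\frac{2Lt}b\Big).$$

Now fix $k$. For $r\le k\bar r$ we have $W(r)-\Lambda r\le W_k$. For $(j-1)\bar r<r\le j\bar r$ with $j>k$, the difference $W(r)-\Lambda r$ is at most $W_j$, and it is positive only if $W_j>\Lambda j\bar r/2$. Hence
$$Z^k\le\sum_{j\ge k}\frac{W_j^j}{(\Lambda j\bar r/2)^{j-k}} .$$
Moreover, $P_j\le(j/k)^kP_k\,[\,j(p+2L/b)]^{j-k}$ and $(j/k)^k\le e^{j-k}$. Thus
$$\mathbb EZ^k\le P_k\sum_{j\ge k}(e/6)^{j-k}\le2P_k ,$$
which gives both moment bounds. $\square$

**Lemma 3.** *Under Assumptions 1 and 2, let $\psi$ be $\bar r$-stable and let $B$ be a fixed batch of size $b$. Then*
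$$\Big|\mathbb E\Big[R(\psi)-\frac1b\sum_{i\in B}f(\psi;z_i)\Big]\Big|\le L\bar r,\qquad \mathbb E\Big\|\frac1b\sum_{i\in B}g(\psi;z_i)-\bar g(\psi)\Big\|^2\le\frac{4L^2}b+8Lp .$$

*Proof.* With $I=\{i\}$ we have $\mathbb ER(\psi)=\mathbb Ef(\psi(\tilde S);z_i)$, which gives the first bound.

For the second, put $h=g-\bar g$, so that $\|h\|\le2L$, and expand the square. The diagonal terms contribute at most $4L^2/b$. For $i\ne j$, take $I=\{i,j\}$ and $\tilde\psi=\psi(\tilde S)$. Then $\mathbb E\langle h(\tilde\psi;z_i),h(\tilde\psi;z_j)\rangle=0$. Assumption 2 and (2) give
$$\mathbb E\|h(\psi;z_i)-h(\tilde\psi;z_i)\|\le2(\beta\,\mathbb E\lambda_I+L/n)\le2p ,$$
and the same holds for $j$. So each off-diagonal term is at most $8Lp$. $\square$

### A.3 The reference trajectory

Define $\psi_0=\theta_0$ and $\psi_{t+1}=\Pi E_{F_t}(\psi_t)$. Take $\bar r=100\gamma$ and $\Lambda=1/(2\eta)$, so that $p=200\beta\gamma+L/n$. Since $\eta\le1/(200\beta)$ and $L\eta/b\le\gamma$,
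$$\eta p\le2\gamma,\qquad\eta(p+2L/b)\le4\gamma .\tag{5}$$
In particular, $\Lambda\bar r\ge12(p+2L/b)$.

Let $Z_t$ be the variable of Lemma 2 for $(\psi_t,B_t)$, and put $\zeta_t=\eta Z_t$. By definition, (4) holds for $(G_t,\psi_t,\zeta_t)$.

**Lemma 4.** *Under the conditions of Theorem 1, every $\psi_t$ is $100\gamma$-stable, and $\mathbb E\zeta_t^2\le CL^2\eta^2(q^2+q/b)$.*

*Proof.* We use induction on $t$. The map $\psi_0$ is constant. Suppose that $\psi_0,\dots,\psi_t$ are $100\gamma$-stable. Lemma 2 and (5) give $\|\zeta_s\|_k\le8k\gamma$ for all $s\le t$ and all $k$.

Let $|I|\le k$, and let $S'=S$ outside $I$. At step $s$, the two batch gradients differ everywhere by at most $\tau_s/\eta$, where
$$\tau_s=2L\eta|B_s\cap I|/b,\qquad\sum_s\tau_s\le2|I|\gamma .\tag{6}$$
Projection is nonexpansive, so Lemma 1(iii) and (3) give
$$\|\psi_{t+1}(S')-\psi_{t+1}(S)\|\le3\sum_{s\le t}\tau_s+\Big(8\sum_{s\le t}\tau_s\zeta_s(S)\Big)^{1/2}.$$
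The right side does not depend on $S'$. Its $L^k$ norm is at most $6k\gamma+\sqrt{128}\,k\gamma\le100k\gamma$. This closes the induction.

Lemma 2 now gives $\mathbb E\zeta_t^2\le\eta^2\min\{4L^2,\,8p(p+L/b)\}$, which implies the second claim. $\square$

### A.4 Proofs of Theorem 1 and Corollary 2

*Part (a).* Fix $S'$, let $I$ be the set of positions where it differs from $S$, and write $\theta_t'=\theta_t(S')$. The update on $S'$ is within $\tau_t$ of the update that uses $G_t(\theta_t')$. By Lemma 1(i),
$$\|\theta_{t+1}'-\psi_{t+1}(S)\|\le\sqrt{\|\theta_t'-\psi_t(S)\|^2+4\zeta_t^2}+\tau_t .$$
Put $\varrho=4(\sum_{t<T}\zeta_t^2)^{1/2}$. Then (3) and (6) give
$$\|\theta_t(S')-\psi_t(S)\|\le2\gamma\,d_H(S,S')+\varrho/2\qquad(t\le T).\tag{7}$$
Apply (7) to $S'$ and to $S$, and use the triangle inequality. Lemma 4 gives $\mathbb E\varrho^2\le C\rho^2$.

*Part (b).* Let $\hat\psi$ be the corresponding convex combination of the $\psi_t$, and let $u=\hat\theta-\hat\psi$. By (7), $\mathbb E\|u\|^2\le C\rho^2$. By Lemma 3, the expected gap at $\hat\psi$ is at most $100L\gamma$. The Lipschitz property then gives the bound $C(L\gamma+L\rho)$.

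For the other bound, let $G_S=\frac1n\sum_ig(\cdot;z_i)$. Convexity and (2) give
$$R(\hat\theta)-R(\hat\psi)\le\langle\bar g(\hat\psi),u\rangle+\beta\|u\|^2+L\|u\|/n,\qquad R_S(\hat\theta)-R_S(\hat\psi)\ge\langle G_S(\hat\psi),u\rangle .$$
Subtract these, and apply Cauchy–Schwarz and Lemma 3 with $B=[n]$:
$$\mathbb E\big[R(\hat\theta)-R_S(\hat\theta)\big]\le C\Big(L\gamma+\beta\rho^2+\rho\sqrt{L\beta\gamma}+\frac{L\rho}{\sqrt n}\Big).\tag{8}$$
The third term is at most $L\gamma+\beta\rho^2$. If $\beta\gamma\ge L/n$, the fourth term is at most the third. Otherwise $q\le2/n$, so $\rho^2\le6L^2\eta^2T/n$ and $\rho/\sqrt n\le\sqrt6\,\gamma$. This proves (b).

To obtain (1), use $q\le\beta\eta T/n+1/n$. The summand $1/n$ contributes at most $C\beta\eta\cdot L\gamma\le CL\gamma$. $\square$

*Corollary 2.* The gradient at a $\Delta$-optimal attack satisfies the hypothesis of Lemma 1(i) for that example's loss, and it has norm at most $L$. In a batch update on $S'$, replace the terms indexed by $I$ with exact subgradients of the original losses. This moves the update by at most $\tau_t$, and the result satisfies the hypothesis of Lemma 1(i) for $F_t$.

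The reference trajectory is unchanged. So (7) holds with $4\zeta_t^2+2\eta\Delta$ in place of $4\zeta_t^2$, and (8) holds with $\rho^2+\eta T\Delta$ in place of $\rho^2$. Since $L^2\eta T/n\le L\gamma$, the new terms in (8) total at most $C\big(L\gamma+(1+\beta\eta T)\Delta\big)$. $\square$

### A.5 Proofs of Theorem 3 and Corollary 1

Let $v_t=(\psi_t-E_{F_t}(\psi_t))/\eta$ and $e_t=\psi_t-\psi_{t+1}$, and put
$$N_t=\big(\|\psi_t-\theta^*\|^2-\|\psi_{t+1}-\theta^*\|^2\big)/(2\eta).$$
Since $\psi_{t+1}=\Pi(\psi_t-\eta v_t)$, we have $\langle v_t,\psi_{t+1}-\theta^*\rangle\le N_t-\|e_t\|^2/(2\eta)$. Lemma 1(ii) therefore gives
$$F_t(\psi_t)-F_t(\theta^*)\le N_t+\langle v_t,e_t\rangle-\frac{\|e_t\|^2}{2\eta}+\frac{4\zeta_t^2}\eta .$$
Convexity and (2) give
$$R(\psi_{t+1})-R(\psi_t)\le-\langle\bar g(\psi_t),e_t\rangle+\beta\|e_t\|^2+L\|e_t\|/n .$$
Add the two inequalities and maximize over $\|e_t\|$, using $\beta\le1/(4\eta)$:
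$$R(\psi_{t+1})-F_t(\theta^*)\le N_t+\big[R(\psi_t)-F_t(\psi_t)\big]+\frac{4\zeta_t^2}\eta+\eta\Big(\|v_t-\bar g(\psi_t)\|+\frac Ln\Big)^2 .$$

We have $\|v_t-G_t(\psi_t)\|\le2\zeta_t/\eta$ by Lemma 1(ii), and $\mathbb E\zeta_t^2\le C\eta^2Lp$ by Lemma 4. By Lemma 3 and (5), the last three terms then have total expectation at most
$$100L\gamma+C\eta(L^2/b+Lp)\le CL\gamma .$$
Sum over $t$. For $\bar\psi=\frac1T\sum_{t=1}^T\psi_t$, Jensen's inequality gives
$$\mathbb ER(\bar\psi)-R(\theta^*)\le\frac{D^2}{2\eta T}+CL\gamma .$$

Let $u=\bar\theta-\bar\psi$. By convexity and (2),
$$R(\bar\psi+u)+R(\bar\psi-u)-2R(\bar\psi)\le\beta\|u\|^2+L\|u\|/n .$$
As $\theta^*$ is a global minimizer, $R(\bar\psi-u)\ge R(\theta^*)$. Thus
$$R(\bar\theta)-R(\theta^*)\le2\big(R(\bar\psi)-R(\theta^*)\big)+\beta\|u\|^2+L\|u\|/n .$$
Since $\mathbb E\|u\|^2\le C\rho^2$ and $\rho/n\le\sqrt2\,\gamma$, Theorem 3 follows.

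In Corollary 1 we have $\beta\eta\le\chi\sqrt n/T\le1/200$ and $D^2/(\eta T)=L\gamma=LD/\sqrt n$. The bracket in (1) is at most $1+\chi^2/K+\chi^3\sqrt n/T\le3$. $\square$

### A.6 Proof of Theorem 4

Let $\bar r_t=\frac L{\beta n}\prod_{s<t}(1+72\beta\eta_s)$. We show by induction that $\theta_t$ itself is $\bar r_t$-stable. The map $\theta_0$ is constant.

Suppose that $\theta_t$ is $\bar r_t$-stable. With $b=n$ we have $p+2L/n\le5\beta\bar r_t$. So Lemma 2 applies with $\Lambda=60\beta$ and gives $\|Z\|_k\le10k\beta\bar r_t$. Writing $\lambda_{I,t}$ for the quantity $\lambda_I$ of the map $\theta_t$,
$$\lambda_{I,t+1}\le\lambda_{I,t}+\eta_t\big(W(\lambda_{I,t})+2L|I|/n\big)\le(1+60\beta\eta_t)\lambda_{I,t}+\eta_t\big(Z+2L|I|/n\big).$$
For $|I|\le k$, the $L^k$ norm of the right side is at most $k\bar r_t(1+72\beta\eta_t)=k\bar r_{t+1}$. Taking $k=1$ at $t=T$ proves the theorem. $\square$

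## B Proof of the lower bound

Replacing $(f,\eta,\beta)$ by $(f/L,\eta L,\beta/L)$ leaves $\gamma,q,\rho$ unchanged, so assume $L=1$. Put
$$h=\frac\eta{4b},\qquad K_0=\lfloor K/2\rfloor,\qquad a=\big(K_0-\tfrac12\big)h .$$
Since $K\ge2$ and $\gamma=4Kh$, we have $a\ge\gamma/24$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(s)=\min\{\beta s,1\}$ for $s\ge0$. It satisfies $\phi(s)\ge\frac12\min\{\beta s^2,s\}$.

**The instance.** Let $N$ be large. The parameter is $\theta=(u,w)$, where $u\in\mathbb R^N$ and $w$ has one coordinate $w_{A,j}$ for each $n$-element set $A\subset[N]$ and each $j\in[T]$. Write $w^{+i}$ for the coordinates with $i\in A$, and $w^{-i}$ for the others. Let $\theta_0=0$, and let $\Theta$ be the ball of radius $\eta T$ about the origin.

The input has the same coordinates as $w$, and its clean value is $x=0$. The label is $y=(i,\nu)$, where $i$ is uniform on $[N]$ and $\nu\sim\mathrm{Bernoulli}(q/100)$ is independent of $i$. Define
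$$4\,l(\theta;x,y)=-u_i+\phi(\|w^{-i}\|)+\nu\sum_{A\ni i,\ j}\frac{x_{A,j}^2}{\epsilon^2}\,(u_i-a-w_{A,j}).$$
This loss is convex and $\beta$-smooth in $\theta$. Maximizing over the $\mathcal L_2$ ball of radius $\epsilon$ gives
$$4f(\theta;z)=-u_i+\phi(\|w^{-i}\|)+\nu\max\Big\{0,\ \max_{A\ni i,\ j}(u_i-a-w_{A,j})\Big\}.$$
Thus $f$ is convex and $1$-Lipschitz, and the projection never acts.

If the last term is zero, the attack is $\delta=0$. Otherwise it is $\epsilon$ times the coordinate vector of a maximizing pair $(A,j)$. Ties are broken in favor of $A=\operatorname{supp}(u)$ and the smallest $j$, and then by a fixed order.

**Assumption 2.** The Huber term contributes at most $\beta r/2$ to $\omega$, and the maximum contributes at most $1/2$. For every $\theta$,
$$\mathbb E_i\big(|u_i|+\|w^{+i}\|\big)\le2\sqrt{n/N}\,\|\theta\| .\tag{9}$$
So for large $N$ and every $\theta\in\Theta$, we have $|u_i|+\|w^{+i}\|\le a/2$ with probability at least $1-1/n$. On this event the inner maximum is negative throughout the ball of radius $r<a/3$ about $\theta$, because $\sqrt2/3<1/2$. Therefore
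$$\mathbb E\omega\le\frac{\beta r}2+\frac1{2n}+\frac q{200}\mathbf 1\{r\ge a/3\}\le\beta r+\frac1n ,$$
where we used $q\le\beta\gamma+1/n$ and $\mathbf 1\{r\ge a/3\}\le72r/\gamma$.

**The trajectory.** Suppose that the $n$ sampled values of $i$ are distinct, and let $A^*$ be their set. Call an example *marked* if $\nu=1$.

During the first $K_0$ epochs, every visited example has $u_i<a$. Each visit adds $h$ to $u_i$, and $w$ stays zero. Afterwards $\operatorname{supp}(u)=A^*$, and $u_i=a+h/2$ for every $i\in A^*$.

From then on, induction shows that $w$ is nonnegative and supported on the block $A^*$. The Huber term thus has zero gradient on every training example. An unmarked example keeps increasing its $u_i$. A marked example has a positive maximum at every visit, and it selects the first zero coordinate $w_{A^*,j}$. Such a coordinate exists because each step uses at most one. The gradient of a marked example in $u_i$ is zero.

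Consequently, a later batch with $k_t$ marked examples sets one new coordinate of $w$ to $hk_t$. If there are $n_1$ marked examples, then $Q=\sum_tk_t\ge n_1K/2$. The final $w$ satisfies
$$\|w\|^2=h^2\sum_tk_t^2\ge h^2\max\{Q,\ Q^2/T\}.$$
The variable $n_1$ is binomial with mean $nq/100\ge1/100$. By the Paley–Zygmund inequality, $n_1\ge nq/200$ with probability at least $1/404$. Since $nK=Tb$, on this event $Q\ge qTb/400$, and hence $\|w\|\ge c\rho$.

**The risks.** Every training example has final loss at most $-a/4$. A fresh example with $i\notin A^*$ has $w^{-i}=w$, so
$$4R(\theta_T)\ge(1-n/N)\,\phi(\|w\|)-\eta T/\sqrt N .$$
Also $R(\theta_0)=0$. The sampled values of $i$ coincide with probability at most $n^2/N$, independently of the marks, and $|f|\le\eta T$ on $\Theta$. Taking $N$ large proves both risk bounds.

**Stability.** Replace the value $i$ of one example by an unused value. The original coordinate $u_i\ge a$ becomes zero, and $w$ moves to an orthogonal block. The two outputs are therefore at distance at least $\max\{a,\|w\|\}$, which proves the remaining bound. $\square$

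For Remark 1, mark every example. Then $Q\ge Tb/2$, so $\|w\|\ge\eta\sqrt T/8$. Applying (9) to differences of parameters shows that the expectation of the maximum term is $2\sqrt{n/N}$-Lipschitz. The rest of $R$ is $\beta$-smooth.

## C Proofs for Section 4

*Proof of Proposition 1.* (a) If the two best attack values differ by more than $2Lr$, the maximizer is constant on the ball of radius $r$, and $\omega\le2Hr$. The opposite event has probability at most $2L\mu r$, and always $\omega\le2L$.

(b) Away from the kinks,
$$g=\ell'\big(|\theta^\top x-y|+\epsilon\|\theta\|\big)\Big(\operatorname{sgn}(\theta^\top x-y)\,x+\epsilon\frac{\theta}{\|\theta\|}\Big).$$
At a kink, the sign or the unit vector is replaced by an element of norm at most one. For $\theta\in\Theta$ and $\|\theta'-\theta\|\le r$, it follows that
$$\|g(\theta';z)-g(\theta;z)\|\le4r+2\cdot\mathbf 1\{|\theta^\top x-y|\le r\}+2\epsilon r/r_0 .$$
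The indicator has mean at most $2\mu r$, and $\omega$ is at most twice the right side. $\square$

*Proof of Proposition 2.* Fix $\theta$, $z$ and $r$. Put $a=\kappa r$ and $\Psi(\xi)=f(\theta;z,\xi)$. Let $\delta^*$ be the attack at $\theta$, let $\delta'$ be the attack at any $\theta'$ with $\|\theta'-\theta\|\le r$, and put $e=\delta'-\delta^*$. If $a=0$, then $\omega\le2Hr$ directly, so assume $a>0$.

The map $\delta\mapsto l(\theta';x+\delta,y)-l(\theta;x+\delta,y)$ is $a$-Lipschitz. So at $\theta$, the attack $\delta'$ is suboptimal by at most $a\|e\|$. Using $\delta^*$ and $\delta'$ as candidates for the tilt $\xi+u$ gives
$$\Psi(\xi+u)-\Psi(\xi)-\langle u,\delta^*\rangle\ge\big(\langle u,e\rangle-a\|e\|\big)_+ .$$
Average over an independent $u\sim N(0,a^2I)$. The right side becomes $c_0a\|e\|$, where $c_0=\mathbb E(N(0,1)-1)_+>1/13$. The left side does not depend on $\theta'$.

Take the supremum over $\theta'$ and then average over $\xi$. With $\sigma'=\sqrt{\sigma^2+a^2}$,
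$$c_0a\,\mathbb E\sup_{\theta'}\|e\|\le\mathbb E\big[\Psi(\sigma'Z)-\Psi(\sigma Z)\big]\le(\sigma'-\sigma)\,\mathrm{gw}(\mathcal A)\le\frac{a^2}{2\sigma}\,\mathrm{gw}(\mathcal A).$$
Since $\omega\le2Hr+2\kappa\sup_{\theta'}\|e\|$, the stated $\beta$ works.

Finally, $0\le\mathbb E\Psi(\xi)-\Psi(0)\le\sigma\,\mathrm{gw}(\mathcal A)$, by Jensen's inequality and the definition of the width. $\square$
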